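# The range of Gaussian moments in SYK with one time point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In SYK with one time point, wormhole pairings predict that the partition function $z$ has Gaussian moments $\langle z^{2k}\rangle$. The first $1/N$ correction, computed by Legramandi and Talwar, is of order one at $k\sim N^{q/2-1}$. For every fixed even $q\ge4$, we determine how far the prediction can be taken. For Gaussian couplings we prove an asymptotic formula for the moments, valid for all $k\le cN^{q/2}$. It shows that the deviation at $k\sim N^{q/2-1}$ comes entirely from fluctuations of the norm of the couplings: if the couplings are uniform on a sphere, the moments are asymptotically Gaussian for all $k=o(N^{q/2})$. The exponent $q/2$ is optimal. When $k$ is a large enough constant times $N^{q/2}$, the moments exceed the Gaussian prediction exponentially. This lower bound holds for Gaussian couplings, for couplings on a sphere, and for independent couplings with any fixed symmetric law of unit variance.

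## 1 Introduction

A chaotic system is expected to resemble a random matrix in its fluctuations as well as in its averages. In the Sachdev–Ye–Kitaev (SYK) model, the ramp of the spectral form factor comes from a saddle point joining two replicas [1]. Joining $2k$ replicas in pairs then gives Gaussian moments. Since the model has only polynomially many random parameters, this picture must fail at some order $k$.

The simplest setting in which to locate the failure is SYK with one time point [2],
$$
z\propto\int d^N\psi\,\exp\Big\{\sum_{i_1<\dots<i_q}J_{i_1\dots i_q}\psi_{i_1}\cdots\psi_{i_q}\Big\},\qquad \langle z^2\rangle=1 .
$$
We fix an even $q\ge4$, and write $N=qn$ for the number of fermions and $M=\binom Nq$ for the number of couplings. Saad, Shenker, Stanford and Yao computed $\langle z^4\rangle$ exactly. They conjectured that pairings dominate every moment of fixed order, and expected atypical couplings to take over at high order [2]. Legramandi and Talwar [3] derived the expansion
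$$
\frac{\langle z^{2k}\rangle}{(2k-1)!!}=1+k(k-1)\frac{q!}{q^2N^{q-2}}+\dots,\tag{1.1}
$$
together with its analogue for the spectral form factor. They concluded that Gaussian behaviour ends at $k\sim N^{q/2-1}$.

The remainder in (1.1) is not bounded in [3], and bounding it is delicate even for fixed $k$. For $k\ge3$, the exact sum over pairings in section 2.2 of [3] should carry the signs of a Pfaffian, and without those signs (1.1) fails at a finite $k$ (see section 5). The fourth moment theorem [4] gives convergence of $z$ in distribution, and it has recently been applied to related thermal one-point functions [5]. It does not control high moments of a polynomial whose degree grows with $N$.

Our first result covers a range that is longer than $N^{q/2-1}$ by a factor of order $N$. Below, $(x)_m$ is the rising factorial and $\|F\|_r=\langle|F|^r\rangle^{1/r}$. Constants $c,C$ and implied constants depend only on $q$, and $N$ is sufficiently large.

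**Theorem 1.** *For independent Gaussian couplings and $1\le k\le cN^{q/2}$,*
$$
\frac{\langle z^{2k}\rangle}{(2k-1)!!}=\mathcal R_k\left[1+\binom k2\kappa_N+O\big(k^3N^{6-3q}\big)\right],\tag{1.2}
$$
*where*
$$
\mathcal R_k=\frac{(M/2)_{kn}}{\big((M/2)_n\big)^k},\qquad 
\kappa_N=\left(\tfrac12\tbinom{2q}{q}-1\right)\frac{n^4}{M^2}\big(1+O(1/N)\big).
$$
*For couplings uniform on a sphere in $\mathbb R^M$, the same formula holds with $\mathcal R_k$ replaced by $1$.*

In this range $\log\mathcal R_k=k(k-1)\,q!\,q^{-2}N^{2-q}(1+o(1))$. Thus the correction in (1.1) exponentiates, and its scale $N^{q/2-1}$ is sharp for Gaussian couplings. But the factor $\mathcal R_k$ disappears when the single number $\sum J^2$ is held fixed. The moments on the sphere are asymptotically Gaussian for all $k=o(N^{q/2})$, and for all $k\le cN^{q/2}$ if $q\ge6$. The importance of the norm of the couplings for connected correlators in SYK was recognised in [6, 7]. Theorem 1 shows that here it is the only obstruction below $N^{q/2}$.

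Our second result shows that the exponent $q/2$ cannot be improved. Put
$$
p_*=2^q\binom{N/2}{q/2}\Big/\binom q{q/2},
$$
which is of order $N^{q/2}$.

**Theorem 2.** *(i) For independent Gaussian couplings and every $k\ge1$,*
$$
\frac12\Big(\frac{2k-1}{p_*}\Big)^n\le\|z\|_{2k}^2\le C^n\Big(1+\frac k{p_*}\Big)^n .
$$
*(ii) For couplings uniform on a sphere, the lower bound holds with an extra factor $e^{-kn^2/M}$.*

*(iii) Let the couplings be i.i.d. and symmetric, with variance $1$ and mean absolute value $\alpha$. For any $B>0$, $N\ge N_0(q,B)$ and $k\le Bp_*$, we have $\|z\|_{2k}^2\ge\frac12(\alpha^2k/p_*)^n$.*

A standard Gaussian variable has squared $L^{2k}$ norm at most $2k$. In all three cases, the prediction therefore fails exponentially when $k$ is a large constant times $N^{q/2}$. For $q\ge6$, the corrections inside the bracket of (1.2) tend to zero at this scale, so they give no warning of the failure. The power $N^{q/2}$ is also the commutation index that governs concentration in SYK [8].

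Section 2 sets up notation. In section 3 we prove an approximate Wick rule for the replicas, and in section 4 we iterate it to obtain Theorem 1. Section 5 proves Theorem 2, and section 6 discusses what remains open. Appendix A proves an inequality for exterior products that is used throughout.

## 2 SYK with one time point

In this section we write $z$ as an exterior power and collect the tools we need. Unless stated otherwise, the couplings are independent standard Gaussians.

### 2.1 Exterior products

Regard the couplings as a $q$-form $J=\sum_IJ_Ie_I$ on $\mathbb R^N$. The basis forms $e_S$ are orthonormal, $|\cdot|$ is the Euclidean norm, and $*$ takes the coefficient of the volume form. Set
$$
\Psi_m=\frac{J^{\wedge m}}{m!},\qquad \mu_m=\frac{(qm)!}{m!\,q!^m},\qquad z=\frac{*\Psi_n}{\sqrt{\mu_n}} .
$$
Each coefficient of $\Psi_m$ is a signed sum of $\mu_m$ distinct multilinear monomials, one for each partition of a $qm$-set into $q$-sets. In particular $\langle z^2\rangle=1$. Stirling's inequalities give
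$$
1\le\frac{\mu_m}{\lambda^m m^{(q-1)m}}\le q\quad(m\geq1),\qquad\lambda=\frac{q^q}{q!\,e^{q-1}} .\tag{2.1}
$$

**Lemma 3.** *Let $u_1,\dots,u_l$, with $l\ge2$, be forms of positive degrees $d_b=x_bN$ summing to $N$. Then*
$$
|u_1\wedge\dots\wedge u_l|^2\le\prod_b x_b^{-d_b/2}(1-x_b)^{(N-d_b)/2}\,|u_b|^2 .
$$

Such inequalities go back to Yang [9], and the leading constant for one form of fixed degree is found in [10]. We need all the degrees to be allowed to grow with $N$, and we give a proof in appendix A.

As a consequence, a $q$-form $K$ and an $(h-q)$-form $u$ satisfy
$$
|K\wedge u|^2\le(eh/q)^{q/2}|K|^2|u|^2 .\tag{2.2}
$$
This is clear for $h=q$ or $h=N$. Otherwise, apply Lemma 3 with the Hodge dual of $K\wedge u$ as third form. The square of the resulting constant is
$$
\frac{h^h}{q^q(h-q)^{h-q}}\cdot\frac{(N-q)^{N-q}(N-h+q)^{N-h+q}}{N^N(N-h)^{N-h}} .
$$
The first factor is at most $(eh/q)^q$. The second is at most $1$, by convexity of $y\log y$.

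### 2.2 Gaussian averages

Colons denote Wick ordering, which commutes with derivatives and leaves multilinear polynomials unchanged. We use three standard facts. First, for polynomials $F$ and $G$, integration by parts gives
$$
\langle\, {:}F{:}\;G\rangle=\langle F(\partial)G\rangle .\tag{2.3}
$$
Second, for a linear map $L$ and $r\ge2$,
$$
\|LJ\|_r^2\le\|L\|_{\rm HS}^2+r\|L\|_{\rm op}^2 .\tag{2.4}
$$
Third, let $F$ be an $s$-linear map, possibly vector valued, and let $K_1,\dots,K_s$ be independent copies of $J$. Then we have the decoupling inequality [11]
$$
\|{:}F(J,\dots,J){:}\|_r\le s^{s/2}\|F(K_1,\dots,K_s)\|_r .\tag{2.5}
$$
Indeed, taking $J=s^{-1/2}\sum K_a$, the Wick polynomial is $s^{s/2}$ times the conditional average of $F(K_1,\dots,K_s)$ given $J$.

We write $\gamma_p\ge c\sqrt p$ for the $L^p$ norm of a standard Gaussian variable.

### 2.3 The norm of the couplings

Write $J=R\hat J$ with $|\hat J|=1$, so that $R$ and $\hat J$ are independent. Put $\rho=R^{2n}/\langle R^{2n}\rangle$. By homogeneity $z=\sqrt\rho\,\hat z$, where $\hat z$ depends only on $\hat J$ and is the normalised partition function on the sphere. The moments of a chi-squared variable give $\langle\rho^k\rangle=\mathcal R_k$, so
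$$
\langle z^{2k}\rangle=\mathcal R_k\langle\hat z^{2k}\rangle,\qquad
\log\mathcal R_k=\sum_{a=0}^{k-1}\sum_{i=0}^{n-1}\log\Big(1+\frac{2an}{M+2i}\Big).\tag{2.6}
$$
Hence $0\le\log\mathcal R_k\le k(k-1)n^2/M$. The upper bound is attained up to a relative error $O(kn/M)$.

## 3 Pairing the replicas

We now show that one replica can be contracted with another, up to an exponentially small error. The contraction is a polynomial $W$ of low degree, which stays close to $1$. The use of integration by parts is in the spirit of the Malliavin–Stein method [4].

### 3.1 The contraction

Define
$$
W_d=\frac{\mu_{n-d}}{\mu_n}\,{:}|\Psi_d|^2{:}\,,\qquad\text{so that}\qquad W_0=1,\quad W_1=\frac nM(R^2-M).
$$

**Lemma 4.** *For $1\le d\le n/2$ and $2\le r\le n^{q/2}$,*
$$
\|W_d\|_r\le\theta_d(r)^d,\qquad\|\nabla W_d\|_r\le\frac{\theta_d(r)^d}{\sqrt r},\qquad
\theta_d(r)=C_0\,n^{1-q/2}\big(d^{q/2-1}+\sqrt r\,d^{q/4-1}\big),
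$$
*where $C_0$ depends only on $q$.*

*Proof.* Let $\iota_K$ be the adjoint of $u\mapsto K\wedge u$. Then
$$
|\Psi_d|^2=d!^{-2}\,\iota_J^{\,d}J^{\wedge d},\qquad\nabla|\Psi_d|^2=2d\,d!^{-2}\,\iota_J^{\,d-1}J^{\wedge d}.
$$
By (2.5), we may replace the factors of $J$ by independent copies at a cost of at most $(2d)^d$. We then integrate out the copies one at a time, using (2.4) and (2.2).

The map $K\mapsto K\wedge u$ has squared Hilbert–Schmidt norm at most $M|u|^2$, and squared operator norm at most $Cn^{q/2}|u|^2$. Each exterior multiplication therefore costs at most $Cn^{q/2}$.

If $u$ has degree $h\le qd$, the corresponding bounds for $K\mapsto\iota_Ku$ are $\binom hq|u|^2$ and $Ch^{q/2}|u|^2$. Each contraction therefore costs at most $C(d^{q/2}+\sqrt r\,d^{q/4})$.

Finally, $\mu_{n-d}/\mu_n=\prod_{i<d}\binom{N-qi-1}{q-1}^{-1}\le(Cn^{1-q})^d$ and $(2d)^d/d!^2\le(C/d)^d$. Multiplying these bounds gives the first claim. The gradient has one contraction fewer, which gives the second. ∎

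Fix $0<\epsilon\le\frac14$ with $C_0\epsilon\le\frac1{20}$, and $0<\delta\le1$ with $C_0\sqrt\delta\le\frac1{20}$. We will decrease $\delta$ once, in section 3.3. Let $P$ be the largest even integer not exceeding $\delta n^{q/2}$, and set
$$
d_0=\lfloor\epsilon n\rfloor,\qquad W=\sum_{d=0}^{d_0}W_d .
$$
For $d\le d_0$ and $2\le r\le P$, we have both $\theta_d(r)\le\frac1{10}$ and $\theta_d(r)\le2C_0\sqrt r\,n^{1-q/2}d^{q/2}$. The first bound gives
$$
\|W-1\|_P\le\tfrac19,\qquad\|W_{d_0}\|_P\le10^{-d_0}.\tag{3.1}
$$
Using the second bound for two factors of $\theta_d$, or for one, gives
$$
\sum_{d=2}^{d_0}\|W_d\|_r\le Crn^{2-q},\qquad\sum_{d=1}^{d_0}\|\nabla W_d\|_P\le Cn^{1-q/2}.\tag{3.2}
$$

### 3.2 An approximate Wick rule

For a polynomial $F$, let $|\nabla^mF|$ be the Euclidean norm of its tensor of $m$th derivatives. Define
$$
D_mF=\sqrt{\frac{(n-m)!}{n!}}\;|\nabla^mF|,\qquad
\mathcal DF=\sqrt q\,n^{1-q/4}\sum_{m=1}^ne^{-\epsilon m/4}D_mF .
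$$

**Proposition 5.** *For all integers $i\ge1$ and $j\ge0$,*
$$
\Big|\langle z^{2i}W^j\rangle-(2i-1)\langle z^{2i-2}W^{j+1}\rangle\Big|
\le e^{-\epsilon n/4}\Big\langle(|z|+\mathcal Dz)^{2i-1}(|W|+\mathcal DW)^j\Big\rangle .
$$

*Proof.* Write $z^{2i-1}W^j=F_1\cdots F_t$, with each $F_b$ equal to $z$ or $W$. Apply (2.3) to the remaining factor of $z$. Since even forms commute, the Leibniz rule gives
$$
\langle z^{2i}W^j\rangle=\sum_{m_1+\dots+m_t=n}\langle T_m\rangle,\qquad
T_m=\mu_n^{-1/2}*\bigwedge_b\Psi_{m_b}(\partial)F_b .
$$

First consider the terms in which some $m_b=n-d$ with $d\le d_0$. The index $b$ is then unique. If $F_b=W$ the term vanishes, because $\deg W\le2d_0<n-d_0$.

If $F_b=z$, we use $\partial_I\Psi_m=e_I\wedge\Psi_{m-1}$. This shows that for any $qd$-form $u$,
$$
*\big(\Psi_{n-d}(\partial)z\wedge u\big)=\mu_{n-d}\,\mu_n^{-1/2}\;\Psi_d\cdot u .
$$
Let $G=z^{2i-2}W^j$ be the product of the other factors. Summing over their indices and applying (2.3) twice gives
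$$
\frac{\mu_{n-d}}{\mu_n}\big\langle\Psi_d\cdot\Psi_d(\partial)G\big\rangle=\langle W_dG\rangle .
$$
The sum over $d$ and $b$ is therefore $(2i-1)\langle z^{2i-2}W^{j+1}\rangle$.

In the remaining terms, every $x_b=m_b/n$ is less than $1-\epsilon$. Each coefficient of $\Psi_m(\partial)F$ is a sum of $\mu_m$ derivatives, so by Cauchy–Schwarz
$$
|\Psi_m(\partial)F|^2\le\mu_m\frac{|\nabla^mF|^2}{m!}=\mu_m\binom nm(D_mF)^2 .
$$
Combine this with Lemma 3, with (2.1), and with $\binom n{m_b}\le x_b^{-m_b}(1-x_b)^{m_b-n}$. We obtain $|T_m|\le w_m\prod_bD_{m_b}F_b$, where
$$
w_m^2=\prod_{b:\,m_b>0}q\,x_b^{(q/2-2)m_b}(1-x_b)^{(q/2-1)(n-m_b)} .
$$
Now $(1-x_b)^{n-m_b}\le e^{-\epsilon m_b}$. Also $x_b^{m_b}\le1/n$ for large $n$, by convexity of $m\log(m/n)$ on $[1,(1-\epsilon)n]$. Since $q\ge4$ and $\sum m_b=n$,
$$
w_m\le e^{-\epsilon n/4}\prod_{b:\,m_b>0}\sqrt q\,n^{1-q/4}e^{-\epsilon m_b/4}.
$$
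Summing over each $m_b$ independently completes the proof. ∎

### 3.3 A first bound on the moments

To use the proposition we need to control $\mathcal D$. If $F$ is the Wick ordering of a homogeneous polynomial of degree $s\le n$, we claim that
$$
\|\mathcal DF\|_r\le Cn^{1/2-q/4}\|\nabla F\|_r\qquad(r\ge2).\tag{3.3}
$$
To see this, let $G=\nabla F$ and let $J'$ be an independent copy of $J$. Expanding in Hermite polynomials of $J'$ gives
$$
\Big\langle\big|G(\sqrt{1-x}\,J+\sqrt x\,J')\big|^2\Big\rangle_{J'}=\sum_{j}x^j(1-x)^{s-1-j}\frac{|\nabla^jG|^2}{j!}.
$$
By Jensen's inequality, the left side has $L^{r/2}$ norm at most $\|G\|_r^2$. For $2\le m\le s$, keep only the term $j=m-1$ and take $x=j/(s-1)$. Stirling's inequalities give $\binom{s-1}jx^j(1-x)^{s-1-j}\ge1/(3m)$. Hence $\|D_mF\|_r^2\le(3m/n)\|\nabla F\|_r^2$, which also holds for $m=1$. Summing over $m$ proves (3.3).

Together with (3.2), this gives
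$$
\|\mathcal DW\|_P\le Cn^{3/2-3q/4}\le Cn^{(1-q)/2}.\tag{3.4}
$$

For $z$ we gain an additional factor. Fix a fermion $a$. Every monomial of $z$ contains exactly one coupling involving $a$. Given the other couplings, $z$ is therefore Gaussian with variance $V_a=\sum_{I\ni a}(\partial_Iz)^2$, and so $\|z\|_p^2=\gamma_p^2\|V_a\|_{p/2}$. Since $\sum_aV_a=q|\nabla z|^2$, we get $\|\nabla z\|_p\le\sqrt n\,\|z\|_p/\gamma_p$. Thus
$$
\|\mathcal Dz\|_p\le Cn^{1-q/4}p^{-1/2}\|z\|_p\qquad(p\geq2).\tag{3.5}
$$

Apply Proposition 5 with $j=0$ and $2i=p\le P$. Hölder's inequality, (3.1) and (3.5) give
$$
\|z\|_p^p\le2(p-1)\|z\|_p^{p-2}+e^{-\epsilon n/4+C\sqrt\delta\,n}\,\|z\|_p^{p-1}.
$$
The constant $C$ here does not depend on $\delta$. Choose $\delta$ so that the exponential is at most $1$. Solving the quadratic inequality, we find for all even $p\le P$
$$
\|z\|_p\le2\sqrt p,\qquad\|\mathcal Dz\|_p\le Cn^{1-q/4}.\tag{3.6}
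$$

## 4 $\langle z^{2k}\rangle$ for $k\le cN^{q/2}$

This section proves Theorem 1. We separate the norm of the couplings from $W$, pair off all the replicas, and then expand what is left.

### 4.1 Separating the norm

Let $f(\hat J)$ be the conditional average of $W$ given $\hat J$.

**Lemma 6.** $\Pr\big(|W-\rho f|>e^{-\epsilon n}\big)\le e^{-P}+2e^{-P/3}$.

*Proof.* From $\Delta|\Psi_d|^2=2\binom{N-q(d-1)}q|\Psi_{d-1}|^2$ we get $\Delta W_d=2(n-d+1)W_{d-1}$. Also $J\cdot\nabla W_d=2dW_d+\Delta W_d$, since $W_d$ is a Hermite polynomial of degree $2d$. Summing over $d$ gives $R\,\partial_RW=2nW-2(n-d_0)W_{d_0}$, that is,
$$
\partial_R\frac W\rho=-\frac{2(n-d_0)}{R\rho}\,W_{d_0}.\tag{4.1}
$$

Let $\mathcal I=[\sqrt M-\sqrt P,\sqrt M+\sqrt P]$. Gaussian concentration gives $\Pr(R\notin\mathcal I)\le2e^{-P/3}$. On $\mathcal I$ we have $C^{-1}\le\rho\le C$, because $n\sqrt{P/M}\le C$. The density of $R$, which is proportional to $t^{M-1}e^{-t^2/2}$, is at least $e^{-CP}$ on $\mathcal I$. By Jensen's inequality and (3.1), the variable $\Xi=\int_{\mathcal I}|W_{d_0}(t\hat J)|\,dt$ therefore satisfies $\|\Xi\|_P\le C\sqrt P\,10^{-d_0}$.

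With $R'$ an independent copy of $R$,
$$
W-\rho f=\big\langle W(R\hat J)\rho(R')-W(R'\hat J)\rho(R)\big\rangle_{R'} .
$$
Suppose $R\in\mathcal I$. By (4.1), the values $R'\in\mathcal I$ contribute at most $C\,\Xi$. By Cauchy–Schwarz, the other values contribute at most $Ce^{-P/6}\big(|W|+\langle W(R'\hat J)^2\rangle_{R'}^{1/2}\big)$. Hence
$$
\|(W-\rho f)\mathbf 1_{R\in\mathcal I}\|_P\le C\sqrt P\,10^{-d_0}+Ce^{-P/6}\le e^{-\epsilon n-1}.
$$
Markov's inequality finishes the proof. ∎

### 4.2 Summing the pairings

Let $\mathcal G$ be the event on which
$$
|W-1|\le\tfrac12,\qquad\mathcal Dz\le\eta:=C_1n^{1-q/4},\qquad\mathcal DW\le C_1n^{(1-q)/2},\qquad|W-\rho f|\le e^{-\epsilon n}.
$$
Take $C_1$ large. Markov's inequality at order $P$, with (3.1), (3.4), (3.6) and Lemma 6, gives $\Pr(\mathcal G^c)\le e^{-P/4}$.

Let $k\le c_1P$, where $c_1\le\frac18$ is a small constant. For $i+j\le k$ and $0\le s\le2i$, Hölder's inequality with exponents $(4,4,2)$ gives
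$$
\big\langle(|z|+\mathcal Dz)^s(|W|+\mathcal DW)^j\,\mathbf 1_{\mathcal G^c}\big\rangle\le C^k(2i-1)!!\,e^{-P/8}\le(2i-1)!!\,e^{-P/10}.\tag{4.2}
$$
Since $P\gg n$, we can restrict the averages in Proposition 5 to $\mathcal G$ at negligible cost.

Let $\nu_j$ be the Gaussian measure weighted by $W^j\mathbf 1_{\mathcal G}$, and let $b_j$ be its total mass. Put
$$
a_i=\frac1{(2i-1)!!}\int z^{2i}\,d\nu_{k-i},\qquad 0\le i\le k,
$$
so that $a_0=b_k$. As $\langle W\rangle=1$, we have $b_1=1+O(e^{-P/10})$. Jensen's inequality gives $b_k\ge b_1^k\ge\frac12$. It follows that $b_j\le1+b_k\le3b_k$ for $j\le k$.

Now take $j=k-i$ with $i\ge1$. On $\mathcal G$ we have $(W+\mathcal DW)^j\le e^{C\sqrt n}W^j$. Minkowski's inequality in $L^{2i}(\nu_j)$ gives
$$
\int(|z|+\eta)^{2i-1}d\nu_j\le b_j+(2i-1)!!\,\max(a_i,b_j)\Big(1+\frac{\eta}{\gamma_{2i}}\Big)^{2i}.
$$
The last factor is at most $e^{C\eta\sqrt k}$, which is at most $e^{\epsilon n/16}$ for small $c_1$. Proposition 5 and (4.2) therefore yield
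$$
|a_i-a_{i-1}|\le e^{-\epsilon n/8}(a_i+b_k).
$$
Summing over $i$ gives $\max_i|a_i-b_k|\le4ke^{-\epsilon n/8}b_k$. In particular,
$$
\frac{\langle z^{2k}\rangle}{(2k-1)!!}=b_k\big(1+O(e^{-\epsilon n/9})\big).
$$

On $\mathcal G$ we may replace $W^k$ by $(\rho f)^k$, with relative error $O(ke^{-\epsilon n})$. The variables $\rho$ and $f$ are independent. They have bounded $L^{2k}$ norms, by (2.6) and (3.1). Hence $\langle|\rho f|^k\mathbf 1_{\mathcal G^c}\rangle\le C^ke^{-P/8}$, which is again negligible. We conclude that
$$
\frac{\langle z^{2k}\rangle}{(2k-1)!!}=\mathcal R_k\,\langle f^k\rangle\big(1+O(e^{-\epsilon n/9})\big).\tag{4.3}
$$

### 4.3 $1/N$ corrections

Write $f=1+Y$, so that $\langle Y\rangle=0$. The term $W_1$, which is responsible for (1.1), depends only on $R$ and has mean zero. It does not contribute to $Y$. By (3.2), $\|Y\|_r\le Crn^{2-q}$ for $2\le r\le P$, and therefore
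$$
\Big|\binom kr\langle Y^r\rangle\Big|\le(Ckn^{2-q})^r .
$$
Since $q/2\le q-2$, the bracket on the right is at most $\frac12$ for small $c_1$. The binomial theorem gives
$$
\langle f^k\rangle=1+\binom k2\kappa_N+O(k^3N^{6-3q}),\qquad\kappa_N:=\langle Y^2\rangle .
$$
With (4.3) this proves (1.2). The statement for the sphere follows from (2.6).

It remains to evaluate $\kappa_N$. The exact fourth moment [2, eq. (2.23)] is
$$
\langle z^4\rangle=\sum_{n_1+n_2+n_3=n}\binom n{n_1,n_2,n_3}^2\Big/\binom N{qn_1,qn_2,qn_3}.
$$
Each term is at most $\binom n{n_1,n_2,n_3}^{2-q}$, so the terms with $\max n_i\le n-3$ sum to $O(n^{6-3q})$. The other terms, and (2.6), give
$$
\frac{\langle z^4\rangle}3=1+\frac{2n^2}M+\Big(\tfrac12\tbinom{2q}q+1+O(1/N)\Big)\frac{n^4}{M^2},\qquad
\mathcal R_2=1+\frac{2n^2}M+\big(2+O(1/N)\big)\frac{n^4}{M^2}.
$$
Comparing with (1.2) at $k=2$ gives the stated value of $\kappa_N$. This completes the proof of Theorem 1. ∎

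## 5 Large $k$

We prove Theorem 2 by shifting the couplings towards a power of the symplectic form $\omega=\sum_{a=1}^{N/2}e_{2a-1}\wedge e_{2a}$.

For $s>0$, let $v$ be the positive multiple of $\omega^{\wedge q/2}$ with $|v|^2=ns$. We have $|\omega^{\wedge q/2}/(q/2)!|^2=\binom{N/2}{q/2}$ and $*\omega^{\wedge N/2}=(N/2)!$. The value of the polynomial $z$ at $J=v$ therefore satisfies
$$
z(v)^2=\frac{n^n}{n!}\,\frac{2^N}{\binom N{N/2}}\Big(\frac s{p_*}\Big)^n\ge\frac12\Big(\frac{es}{p_*}\Big)^n .\tag{5.1}
$$

**Gaussian couplings.** Since $z$ is multilinear, $z(v)=\langle z(J+v)\rangle=\langle z\,e^{v\cdot J-|v|^2/2}\rangle$. Hölder's inequality gives
$$
z(v)^2\le\|z\|_{2k}^2\,e^{|v|^2/(2k-1)}.
$$
Taking $s=2k-1$ proves the lower bound in (i). For the upper bound, (2.5), (2.4) and (2.2) give
$$
\|z\|_{2k}^2\le\frac{n^n}{n!^2\mu_n}\Big(M+2k(eN/q)^{q/2}\Big)^n .
$$
By (2.1), this is at most $C^n(1+k/p_*)^n$.

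**Couplings on a sphere.** Part (ii) follows from (i) and (2.6), since $\mathcal R_k^{1/k}\le e^{kn^2/M}$.

**Independent symmetric couplings.** Averaging over the magnitudes $|J_I|$ at fixed signs multiplies the polynomial by $\alpha^n$. By Jensen's inequality, it suffices to treat $J_I=\pm1$.

Take $s=k\le Bp_*$ and rotate $\omega$ by an element of $SO(N)$, which preserves (5.1). After a Haar random rotation, each coefficient of $\omega$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. Some rotation therefore makes all of them $O(\sqrt{\log N/N})$. Then
$$
\max_I|v_I|\le C\sqrt{Bn}\,(\log N/N)^{q/4},
$$
which is at most $1$ for large $N$.

Multilinearity gives $z(v)=\langle z\prod_I(1+v_IJ_I)\rangle$. Each factor $1+v_IJ_I$ has $L^1$ norm $1$ and squared $L^2$ norm $1+v_I^2$. By interpolation, its $L^{2k/(2k-1)}$ norm is at most $(1+v_I^2)^{1/(2k)}$. Hölder's inequality gives $z(v)^2\le\|z\|_{2k}^2e^{|v|^2/k}$, and (5.1) proves (iii). ∎

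The same shift shows why the signs matter in (1.1). Dropping the Pfaffian signs from the sum over pairings gives the moments of the polynomial obtained from $z$ by making every monomial positive. For that polynomial, a constant shift $v_I^2=n(2k-1)/M$ bounds the squared $L^{2k}$ norm below by $c\,((2k-1)e^{-q})^n$. This is exponentially large as soon as $2k-1>e^q$.

## 6 Discussion

The moments of $z$ have two different scales. At $k\sim N^{q/2-1}$ they begin to detect the norm of the couplings, and this effect can be removed exactly. At $k\sim N^{q/2}$ they detect rare couplings that pair up the fermions. Neither fixing the norm nor passing to another symmetric i.i.d. law removes the second effect. For $q=4$, Gaussian moments thus extend from $k\ll N$ to $k\ll N^2$ on the sphere, and they fail there by $k=(1+o(1))N^2/6$.

We have found the order of the second scale but not its constant. A natural conjecture, for Gaussian couplings, is that
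$$
\frac1n\log\|z\|_{2k}^2\to\max(0,\log\tau)\qquad\text{when }2k/p_*\to\tau .
$$
This would be a first order transition at $\tau=1$. Theorem 2 proves the lower bound for every $\tau$, and (3.6) proves the upper bound for small $\tau$.

Our results concern the model with one time point. We prove nothing about the spectral form factor of the quantum mechanical model. The correction found for it in [3] has the same dependence on $k$ and $N$ as (1.1). It would be interesting to know whether fixing $\sum J^2$ extends the Gaussian range there too.

## A Proof of the exterior product inequality

We bound the product by an average over networks of antisymmetric tensors, as in the symmetric subspace method [12]. Each network is a coefficient of a determinant on a graph. We then use the familiar fact that such determinants can be computed on a tree when there are few short cycles [13]. In this appendix $N$ and the degrees are fixed, constants may depend on them, and $|u_b|=1$.

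### A.1 Reduction to a determinant

Let $g_b$ be independent standard complex Gaussian $d_b$-forms, and let $w=*(g_1\wedge\dots\wedge g_l)$. Condition on the component of each $g_b$ along $u_b$ and apply Jensen's inequality. Then expand by Wick's theorem. For every $j\ge1$ this gives
$$
|u_1\wedge\dots\wedge u_l|^{2j}\le\frac{\langle|w|^{2j}\rangle}{j!^l}=\frac1{j!^l}\sum_{\sigma_1,\dots,\sigma_l\in S_j}\mathcal N(\sigma),\tag{A.1}
$$
where
$$
\mathcal N(\sigma)=\sum_{(S_{b,a})}\prod_{a=1}^j\varepsilon(S_{1,a},\dots,S_{l,a})\;\varepsilon\big(S_{1,\sigma_1^{-1}a},\dots,S_{l,\sigma_l^{-1}a}\big).
$$
Here each $S_{b,a}$ runs over the $d_b$-subsets of $\{1,\dots,N\}$, and $\varepsilon(S_1,\dots,S_l)=*(e_{S_1}\wedge\dots\wedge e_{S_l})$. Trivially $|\mathcal N(\sigma)|\le l^{Nj}$.

Form a bipartite multigraph with $j$ vertices on each side, and an edge of colour $b$ from the left vertex $a$ to the right vertex $\sigma_b(a)$. Give this edge a weight $\zeta_{b,a}$, and let $\Sigma$ be the $j\times j$ matrix of total weights. Up to a sign,
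$$
(\det\Sigma)^N=\int d\bar\psi\,d\psi\,\exp\Big\{\sum_{b,a}\zeta_{b,a}\sum_{i=1}^N\bar\psi^a_i\psi_i^{\sigma_b(a)}\Big\}.
$$
We have $(\sum_i\bar\psi_i\psi_i)^d/d!=\pm\sum_{|S|=d}\bar\psi_S\psi_S$. Reordering the blocks $\bar\psi_S$ and $\psi_S$ produces signs that depend only on their degrees. Hence $\pm\mathcal N(\sigma)$ is the coefficient of $\prod_{b,a}\zeta_{b,a}^{d_b}$ in $(\det\Sigma)^N$.

### A.2 The determinant on a tree

Fix $s_0\in(0,1)$. For $0\le s\le s_0$, put $y_b=sx_b$ and take $|\zeta_{b,a}|^2=y_b(1-y_b)$, with arbitrary phases independent of $s$. Let
$$
Q(s)=(1-s)+A,\qquad A=\begin{pmatrix}0&\Sigma\\-\Sigma^\dagger&0\end{pmatrix}.
$$
Then $Q(0)=1$, $\det Q\ge|\det\Sigma|^2$, $\|Q^{-1}\|\le(1-s_0)^{-1}$ and $\|Q'\|=O(s^{-1/2})$. Constants may now depend on $s_0$ as well.

Call a vertex $o$ regular if its ball of radius $L+1$ induces a tree, with no multiple edges. For such a vertex, set $\phi(o)=1$. Up to depth $L$, if $v$ is joined to its parent $u$ by an edge of colour $b$, set
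$$
\phi(v)=-\frac{A_{vu}\,\phi(u)}{1-y_b}.
$$
Set $\phi=0$ elsewhere. Since $\sum_by_b=s$, direct substitution shows that $Q\phi$ equals $1$ at $o$ and vanishes at depths $1,\dots,L-1$.

Consider the weight $(1-y_b)|\phi(v)|^2$ of $v$. The total weight of the children of $v$ is $(s-y_b)|\phi(v)|^2$, which is at most $s$ times the weight of $v$. Therefore $Q\phi=\delta_o+O(s_0^{L/2})$ in Euclidean norm. It follows that, up to an error $O(s^{-1/2}s_0^{L/2})$,
$$
(Q'Q^{-1})_{oo}=(Q'\phi)(o)=-1+\sum_b\frac{x_b(1-2y_b)}{2(1-y_b)}=-\frac12\sum_b\frac{x_b}{1-y_b}.
$$
Suppose that at most $\beta j$ vertices are irregular. Summing over the $2j$ vertices and integrating in $s$ gives
$$
\log\det Q(s_0)=j\sum_b\log(1-s_0x_b)+O\big(j(s_0^{L/2}+\beta)\big),
$$
uniformly in the phases. Cauchy's estimate for the coefficient then yields, with $y_b=s_0x_b$,
$$
|\mathcal N(\sigma)|^{1/j}\le e^{O(s_0^{L/2}+\beta)}\prod_by_b^{-d_b/2}(1-y_b)^{(N-d_b)/2}.\tag{A.2}
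$$

Finally, suppose that more than $\beta j$ vertices are irregular. The graph has bounded degree, so it contains $t=\lfloor\beta'j\rfloor$ vertex-disjoint cycles of length at most $2L+2$. Here $\beta'=\beta'(\beta,L,l)>0$, and we take it small enough that the total length is at most $j/2$.

An ordered list of such cycles, with prescribed lengths summing to $m$, can be chosen in at most $(lj)^m$ ways. Each list is present for at most a fraction $(j/2)^{-m}$ of all $\sigma$. The fraction of exceptional $\sigma$ is thus at most $C_L^t/t!$, which decays faster than any exponential in $j$. As $|\mathcal N|\le l^{Nj}$, these $\sigma$ are negligible in (A.1).

Insert (A.2) into (A.1), take $j$th roots and let $j\to\infty$. Then let $\beta\to0$ and $L\to\infty$, and lastly $s_0\to1$. This proves Lemma 3. ∎
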